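# Byzantine Collaborative Learning at the Bandwidth of All-Reduce

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fault-free machines average $d$-dimensional vectors by all-reduce, at a cost of $O(d)$ words each. Known algorithms for asynchronous Byzantine collaborative learning make each of the $n$ nodes send $\Omega(nd)$ words per step. We prove that this factor $n$ is unnecessary. For any number $f<n/3$ of Byzantine nodes, we solve averaging agreement with the order-optimal averaging constant $O(f/n)$ and $O(d+n^2)$ words per node. For $n\ge(3+\varepsilon)f$ the cost falls to $O(d+n)$ words per node and $O(n(d+f))$ in total, and we prove a matching lower bound on the total. The protocols are deterministic and asynchronous, use no cryptography, and withstand an omniscient adversary. As a consequence, large nonconvex models can be learned from heterogeneous data with optimal resilience, order-optimal error, and the bandwidth of fault-free minibatch SGD up to a constant factor.

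## 1 Introduction

Data-parallel training scales because averaging is cheap. In an all-reduce, each node cuts its vector into $n$ shards, and node $k$ averages the $k$-th shards and returns the result [2]. The load on a node does not grow as nodes are added.

A single faulty node breaks this scheme, since it controls a whole shard of the result. Robust algorithms therefore usually have every node collect the full vectors of its peers and filter them itself. This multiplies the bandwidth by $n$.

El-Mhamdi et al. [1] formulated collaborative learning with Byzantine nodes, asynchrony, heterogeneous data and nonconvex losses. They reduced it to *averaging agreement*, in which nodes must nearly agree on a vector close to the mean of the honest inputs. They gave one algorithm with order-optimal accuracy and another with optimal resilience. Their experiments attribute the slowdown of these algorithms to communication. We determine how much communication is necessary.

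**Contributions.** We show that optimal resilience, order-optimal accuracy and the bandwidth of all-reduce can be achieved together (Theorem 1). We prove a matching communication lower bound (Theorem 2). We then derive a learning algorithm with the same three properties (Theorem 3). The table compares deterministic asynchronous protocols.

| Protocol | Resilience | Averaging constant | Words per node to halve the disagreement |
|---|---|---|---|
| MDA [1] | $n\ge(6+\varepsilon)f$ | $O(f/n)$ | $\Theta(nd)$ |
| RB-TM [1] | $n>3f$ | $O(f/\sqrt n)$ | $\Omega(nd)$ |
| NNA [3] | $n\ge11f$ | $O(\sqrt{f/n})$ | $\Omega(nd)$ |
| Ball contraction [12] | $n>4f$ | $O(1)$ | $\Omega(nd)$ |
| **Theorem 1(a)** | $n>3f$ | $O(f/n)$ | $O(d+n^2)$ |
| **Theorem 1(b)** | $n\ge(3+\varepsilon)f$ | $O(f/n)$ | $O(d+n)$ |
| Lower bounds | $n>3f$ [1] | $\Omega(f/n)$ [1] | $\Omega(d+f)$ (**Theorem 2**) |

We replace the shards by the blocks of an error-correcting code over the reals. Robust aggregation is nonlinear, so the aggregated blocks do not form a codeword. They do stay close to one, and a numerically stable decoder can use this.

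Three further ideas are needed. A nonlinear encoder spreads every vector evenly over the blocks, which improves the accuracy from $\sqrt{f/n}$ to $f/n$. Constant-size committees make decoding contract the disagreement for $n\ge(3+\varepsilon)f$. At $n=3f+1$, we show that approximations of all $n$ inputs can be reliably broadcast for the price of one.

**Related work: Byzantine learning.** With a trusted server, order-optimal error under variance-type heterogeneity is known [4, 5]. MoNNA [3] attains it asynchronously and without a server for $n\ge11f$, by broadcasting full vectors. Theorem 3 matches its gradient complexity for all $n\ge(3+\varepsilon)f$.

Several works reduce bandwidth under stronger assumptions. BTARD [6] is a robust all-reduce for synchronous nodes that can recompute each other's gradients from public data. Pull-based learning [7] samples random peers in synchronous rounds. Robust gossip [8] requires a bound on the Byzantine neighbors of each node. Packed secret sharing gives low-overhead synchronous multiparty computation [9], and secure computation has been applied to robust aggregation with a server [10] or a public-key infrastructure [11]. These results do not cover deterministic asynchronous protocols, in which nodes cannot even agree on whose inputs to count.

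**Related work: Agreement.** Milentijević and Schmid [12] obtain dimension-free asynchronous approximate agreement for $n>4f$. With randomization, one can agree on a common subset of inputs [13] and then apply a centralized rule. This gives order-optimal accuracy for $n>3f$, but still delivers every input to every node.

Dufay, Ghinea and Paramonov [14] use extractor-based committees to obtain near-optimal communication for convex agreement. Their protocols are synchronous, use hashing, and need $n>(d+1)f$ in $\mathbb R^d$. Asynchronous approximate agreement on scalars with quadratic communication is studied in [15]. To our knowledge, no earlier protocol solves averaging agreement in the model of [1] with $o(nd)$ words per node and a constant fraction of faults.

**Related work: Techniques.** Error correction over the reals is studied in [18], and was used to encode data for Byzantine optimization in [19]. Our decoder is a hard-thresholding iteration in the style of [20]. Our encoder adapts the truncation method for Kashin representations [21]. Its use of spare coordinates to lower peaks resembles peak reduction in signal transmission [22].

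Committees go back to Bracha [23], and validating a value by recomputing it goes back to [24, 25]. Our local filter combines the majority-ball selection of [30] with nearest-neighbor averaging [3, 5]. The short lists of Section 4.4 are an elementary case of list-decodable estimation [26]. The lower bound combines a fooling-set argument with an isolation argument in the spirit of [27].

**Structure.** Section 2 gives the model, Section 3 states the results, and Section 4 describes the protocols. Section 5 concludes. All proofs are in the supplementary material.

## 2 Model and Problem Definitions

### 2.1 Distributed computing assumptions

There are $n$ nodes with authenticated point-to-point channels. An unknown set $H$ of $h=n-f$ nodes is honest, where $f\ge1$ and $n>3f$. An adversary sees all inputs and messages, controls the other nodes, and schedules deliveries. Messages between honest nodes eventually arrive. A node keeps serving a protocol after it has produced its output. Our agreement guarantees hold in every execution, so they also cover adaptive corruption.

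*Reliable broadcast* ensures that all honest nodes deliver the value of an honest sender. It also ensures that if one honest node delivers a value from any sender, then all deliver that same value. We use Bracha's protocol [24] and the following result.

**Fact 1** ([16, 17]). *For $n>3f$ there is a deterministic, error-free asynchronous reliable broadcast for strings of known length $\ell$, in which each honest node sends $O(n)$ messages and $O(\ell+n\log n)$ bits.*

### 2.2 Averaging agreement

All vector norms are Euclidean. For a family $x=(x_j)_{j\in H}$, let $\bar x$ be its mean and $\Delta(x)$ its diameter. Let
$$\operatorname{rms}(x)=\Big(\frac1h\sum_{j\in H}\|x_j\|^2\Big)^{1/2},\qquad \operatorname{sd}(x)=\operatorname{rms}(x-\bar x).$$

**Definition 1** ([1]). A deterministic protocol solves *$C$-averaging agreement* if, given $N\ge1$ and honest inputs $x_j\in\mathbb R^d$, all honest nodes produce outputs $y_j$ with
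$$\Delta(y)\le2^{-N}\Delta(x),\qquad\|\bar y-\bar x\|\le C\Delta(x).$$

This requires $n>3f$ and $C\ge2f/h$ [1]. Later work measures the error against $\operatorname{sd}(x)$ instead of $\Delta(x)$. One quantity covers both conventions. Set
$$\varphi=\frac fn,\qquad\psi=\sqrt{\frac f{n-3f}}.$$

**Definition 2.** The *spread* of $x$ is
$$\omega(x)=\inf\Big\{\varphi\max_{j\in H}\|x'_j\|+\psi\operatorname{rms}(x'')\ :\ x_j=\mu+x'_j+x''_j\text{ for all }j\in H\Big\},$$
where the infimum is over vectors $\mu$ and families $x',x''$.

Thus $\omega(x)\le\min\{\varphi\Delta(x),\psi\operatorname{sd}(x)\}$. Both coefficients have the best possible order. Indeed, the hard instance of [1] has $n-3f$ honest inputs equal to $0$ and $2f$ equal to $1$. As $N\to\infty$, it forces an error of $(2f/h)\Delta(x)=\sqrt2\,\psi\operatorname{sd}(x)$.

We count communication in finite precision. Nodes know a bound $B$ on the norms of honest inputs and a tolerance $0<\xi\le B$. A *word* has $O(\log(ndNB/\xi))$ bits, enough for a fixed-point coordinate or a message tag. Every message costs at least one word. Nodes need no estimate of $\Delta(x)$ or $\omega(x)$.

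### 2.3 Collaborative learning

As in [1], each honest node has a nonnegative $L$-smooth loss $\mathcal L_j$, with $\mathcal L_j(\theta_1)\le\mathcal L_{\max}$ at a common starting point $\theta_1$. It can draw fresh unbiased stochastic gradients of variance at most $\sigma^2$. The set $H$ is fixed before sampling. The objective is $\bar{\mathcal L}=h^{-1}\sum_{j\in H}\mathcal L_j$, and
$$\|\nabla\mathcal L_j(\theta)-\nabla\mathcal L_k(\theta)\|\le K\qquad\text{for all }\theta\text{ and }j,k\in H.$$
We also assume that the gradient noise has norm at most $\sigma_{\max}$. This bound is used only to size the words, and it enters logarithmically. All these constants are known.

The *$C$-collaborative learning* problem [1] asks, for any $\delta>0$, for outputs $\theta_j$ with
$$\mathbb E\Delta(\theta)^2\le\delta^2,\qquad\mathbb E\|\nabla\bar{\mathcal L}(\bar\theta)\|^2\le(1+\delta)^2C^2K^2.$$
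We state our result in terms of
$$\Gamma=\sup_\theta\omega\big((\nabla\mathcal L_j(\theta))_{j\in H}\big)\le\frac fnK.$$
If the local gradients have standard deviation at most $\zeta$ everywhere, then also $\Gamma\le\psi\zeta$.

## 3 The Communication Complexity

### 3.1 Upper bound

**Theorem 1.** *There are deterministic asynchronous protocols, using polynomially many arithmetic operations, in which every honest node outputs and*
$$\max_{i\in H}\|y_i-\bar x\|\le c\,\omega(x)+\xi,\qquad\Delta(y)\le2^{-N}\omega(x)+\xi.\tag{1}$$

*(a) For every $n>3f$, this holds with $O(d+Nn^2)$ words per node. All constants are absolute.*

*(b) For $n\ge(3+\varepsilon)f$, this holds with $O(N(d+n))$ words per node, $O(Nn(d+f))$ words in total, and $O(N)$ asynchronous rounds. The constants depend only on $\varepsilon$.*

### 3.2 Lower bound

**Theorem 2.** *Suppose a deterministic asynchronous protocol satisfies Definition 1 for $N=1$ and some finite $C$, on inputs in $\{0,\dots,2^\ell-1\}^d$. Charge each message a header of $\lceil\log_2n\rceil$ bits. Then some fault-free execution uses at least $n(f+1)$ messages and $\Omega(nd\ell)$ bits.*

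**Corollary 1.** *On these inputs, Definition 1 can be met exactly with $C=O(f/n)$, at the costs of Theorem 1, with words of $O(\ell+N+\log(nd))$ bits. For $N=1$, $\ell\ge\log_2(nd)$ and words of $\Theta(\ell)$ bits, the optimal total communication of a deterministic protocol is*

- *$\Theta(n(d+f))$ words, if $n\ge(3+\varepsilon)f$;*
- *$\Theta(nd)$ words, if $n>3f$ and $d\ge n^2$.*

### 3.3 From averaging agreement to collaborative learning

Let $\mathrm{Avg}_N$ be either protocol of Theorem 1. Write $\theta_{t,j}$ for the model of node $j$ at step $t$, and start from $\theta_{1,j}=\theta_1$.

> **Algorithm 1** (at node $j$).
> 1. For $t=1,\dots,T$, average $b$ stochastic gradients at $\theta_{t,j}$ to obtain $g_{t,j}$. Let $\theta_{t+1,j}$ be the output of $\mathrm{Avg}_1$ on input $\theta_{t,j}-g_{t,j}/L$.
> 2. For a common uniform index $t^*\in[T]$, return the output $\hat\theta_j$ of $\mathrm{Avg}_N$ on input $\theta_{t^*,j}$.

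As in [1], the index $t^*$ comes from a common seed. It must be independent of the execution of step 1.

**Theorem 3.** *For every $\delta>0$ there are parameters*
$$T=O\Big(1+\frac{L\mathcal L_{\max}}{\delta^2}\Big),\qquad b=O\Big(1+\frac f{n-3f}\frac{\sigma^2}{\delta^2}\Big),\qquad N=O\big(\log(2+K/\delta)\big)$$
*for which Algorithm 1 guarantees*
$$\mathbb E\|\nabla\bar{\mathcal L}(\hat\theta_j)\|^2\le O(\Gamma^2)+\delta^2\quad(j\in H),\qquad\mathbb E\Delta(\hat\theta)^2\le\delta^2/L^2.$$
*The gradient bound also holds at the mean of the outputs. Each node sends $O(Td+(T+N)n^2)$ words with protocol (a), or $O((T+N)(d+n))$ words with protocol (b). A word has $O(\log(ndT(1+(K+\sigma_{\max})/\delta)))$ bits.*

For $K>0$, taking $\delta$ small solves $O(f/n)$-collaborative learning for every $n>3f$. The leading cost is $O(dL\mathcal L_{\max}/\delta^2)$ words per node, as for fault-free minibatch SGD with all-reduce.

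## 4 Solutions to Averaging Agreement

Every vector is rounded to within distance $\xi$ before it is sent. We rescale $\xi$ at the end of the analysis. Malformed and repeated messages are ignored, and ties are broken by index. We write $u\lesssim v$ if $u\le cv$ for an absolute constant $c$.

### 4.1 Building blocks

**Filtering.** The rule $\mathrm{Filter}$ takes vectors $(w_j)_{j\in Q}$ from $n-f$ distinct nodes. Among balls that are centered at one of them and contain a strict majority of them, it selects a smallest one. It returns the average of the $n-2f$ vectors closest to that center.

**Lemma 1.** *Let $u$ be an honest family and $\xi'\ge0$. If $\|w_j-u_j\|\le\xi'$ for $j\in Q\cap H$, then*
$$\|\mathrm{Filter}(w)-\bar u\|\le60\,\omega(u)+21\xi'.$$

**Encoding.** We identify $\mathbb R^d$ with the first $d$ coordinates of a larger space $\mathbb R^D$. Let $\pi$ be the projection onto them.

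**Lemma 2.** *For every $0<\alpha\le1/200$ there are constants $m_0,\Lambda$ such that the following holds for all $p,d\ge1$. With $D=2p\lceil d/p\rceil$ and $m=m_0\lceil d/p\rceil$, there are linear maps $M_1,\dots,M_p:\mathbb R^D\to\mathbb R^m$ with two properties.*

*(i) For every $S\subseteq[p]$,*
$$\Big\|\frac1p\sum_{k\in S}M_k^\top M_k-\frac{|S|}pI\Big\|_{\rm op}\le\alpha.$$

*(ii) Every $v\in\mathbb R^d$ has an efficiently computable $\operatorname{lift}(v)\in\mathbb R^D$ with*
$$\pi\operatorname{lift}(v)=v,\qquad\max_k\|M_k\operatorname{lift}(v)\|\le\Lambda\|v\|.$$

The maps are fixed in advance and known to the adversary. Property (i) gives error correction. Property (ii) uses the spare coordinates to ensure that no block is large. For blocks $u=(u_k)$ we write
$$\|u\|_S=\Big(\frac1p\sum_{k\in S}\|u_k\|^2\Big)^{1/2}.$$

**Decoding.** Let $a=\lfloor\alpha p\rfloor$. The procedure $\mathrm{Decode}$ takes blocks $(w_k)_{k\in Q}$ with $|Q|\ge p-a$, and a starting point $z=z_0$. It repeats the following step $1+\lceil2\log_2n\rceil$ times. Let $S$ consist of the $p-2a$ indices in $Q$ with the smallest $\|w_k-M_kz\|$, and set
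$$z\leftarrow z+\frac1p\sum_{k\in S}M_k^\top(w_k-M_kz).$$

**Lemma 3.** *Let $G\subseteq[p]$ with $|G|\ge p-a$. Fix $z^\circ$ and $(e_k)_{k\in G}$, and suppose $w_k=M_kz^\circ+e_k+e'_k$ for $k\in Q\cap G$. Put*
$$E=\|e\|_G,\qquad E'=\|e'\|_{Q\cap G},\qquad z^*=z^\circ+\frac1p\sum_{k\in G}M_k^\top e_k.$$
*Then $\|z^*-z^\circ\|\le2E$, and the decoded vector $z$ satisfies*
$$\|z-z^*\|\le50\sqrt\alpha\,\big(E+n^{-2}\|z_0-z^\circ\|\big)+4E'.$$

In our applications, $e$ is common to all receivers and $e'$ is not. The common error moves every receiver to almost the same point $z^*$.

**Converging.** Say that vectors $u_j$ are *published* if three conditions hold:

- Each node has at most one vector, and each honest node has one.
- All honest nodes eventually know the vectors of all honest nodes.
- Any vector known to one honest node is eventually known to all.

Given published vectors, the protocol $\mathrm{Converge}_N$ exchanges only $n$-bit strings. Call $u_j$ the level-$0$ value of node $j$. For $t=1,\dots,N+8$, each node waits until it knows the level-$(t-1)$ values of a set $Q$ of $n-f$ nodes, and reliably broadcasts $Q$. Its level-$t$ value is *defined* as the Filter of those values if $t=1$, and as their average otherwise. Another node computes this value once it has delivered $Q$ and knows the values that $Q$ refers to. Each node outputs its own last value.

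**Lemma 4.** *Every honest node outputs, with $\|y_i-\bar u\|\le60\,\omega(u)$ and $\Delta(y)\le2^{-N}\omega(u)$.*

### 4.2 Optimal averaging

Assume $n\ge200f$. Take $\alpha=1/200$ and $p=\min\{n,d+200f\}$, and call the first $p$ nodes *holders*. A *pass* on inputs $z_j\in\mathbb R^D$ is a coded all-reduce:

1. Node $j$ sends $M_kz_j$ to each holder $k$.
2. Holder $k$ applies Filter to the first $n-f$ blocks it receives, and sends the result to all nodes.
3. Node $i$ waits for $p-f$ results, runs Decode from $z_i$, and applies $\pi$.

> **Algorithm 2.** Run a pass on $z_j=x_j$, and call its outputs $\tilde x_j$. Run a second pass on
> $$z_j=\tilde x_j+\operatorname{lift}(x_j-\tilde x_j),$$
> and return its outputs $y_j$.

The first pass provides nearly common reference points. The second spreads each node's deviation from its reference point evenly over the blocks.

**Proposition 1.** *Algorithm 2 guarantees $\|y_i-\bar x\|\le c_1(\omega(x)+\xi)$ for an absolute constant $c_1$. It takes four rounds, $O(d+n)$ words per node, and $O(n(d+f))$ words in total.*

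### 4.3 Near-optimal Byzantine resilience

For small $f/n$, repeating Algorithm 2 yields agreement. For larger $f/n$, we replace the holders by $p=n$ committees of constant size $n'$. An expander assigns the seats, with $n'$ seats per node. Each committee runs its subprotocols with fault bound $f'=\lfloor(n'-1)/3\rfloor$. The constants $\alpha,n',N_0$ depend only on $\varepsilon$.

> **Algorithm 3.**
> 1. Node $j$ sends $M_kx_j$ to every seat of committee $k$. Each seat applies Filter to the first $n-f$ blocks it receives.
> 2. The seats publish their results within the committee by Bracha's broadcast, and run $\mathrm{Converge}_{N_0}$. They send their outputs to all nodes.
> 3. Once node $i$ has $n'-f'$ outputs from committee $k$, it applies Filter with parameters $(n',f')$ to obtain $w_k$.
> 4. Once node $i$ has $n-a$ blocks $w_k$, it runs Decode from $x_i$ and outputs the projection $y_i$.

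Seats run concurrently, and a node does not wait for its own seats to finish.

**Proposition 2.** *Let $n\ge(3+\varepsilon)f$. In every execution of Algorithm 3 there is a point $y^*$ such that*
$$\|y^*-\bar x\|\le c_\varepsilon(\operatorname{sd}(x)+\xi),\qquad\max_{i\in H}\|y_i-y^*\|\le\tfrac12\operatorname{sd}(x)+c_\varepsilon\xi.$$
*The algorithm takes $O_\varepsilon(1)$ rounds and $O_\varepsilon(d+n)$ words per node.*

### 4.4 Optimal Byzantine resilience

At $n=3f+1$, many committees may have more than a third of their seats corrupted. We instead build a public dictionary of $O(d+n)$ words, in which every honest input has an approximate description of $O(n)$ bits. Take $p=n$ and $\alpha=1/200$.

> **Algorithm 4.**
> 1. Node $j$ sends $M_kx_j$ to each node $k$.
> 2. Node $k$ waits for $n-f$ blocks. The *cluster* of a block consists of its $\lceil n/6\rceil$ nearest received blocks, indexed by sender. Node $k$ scans the blocks by increasing cluster radius. It selects a block if its cluster is disjoint from those of all previously selected blocks. It reliably broadcasts the selected blocks, padded by repetition to a list of six.
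> 3. Node $i$ waits for $n-f$ lists. In each list $k$ it picks the entry $w_k$ nearest to $M_kx_i$. Let $S$ consist of the $n-2f$ indices with the smallest $\|w_k-M_kx_i\|$. Node $i$ reliably broadcasts $S$ and the positions of the entries $(w_k)_{k\in S}$.
> 4. Any node that has delivered this description and the lists it names computes
> $$u_i=\pi\operatorname*{argmin}_{z\in\mathbb R^D}\|w-Mz\|_S.$$

**Proposition 3.** *For $n>3f$, Algorithm 4 publishes vectors with*
$$\|u_i-x_i\|\lesssim\|x_i-\bar x\|+\operatorname{sd}(x)+\xi\qquad(i\in H).$$
*It uses $O(d+n^2)$ words per node.*

The protocol of Theorem 1(a) runs Algorithm 2 if $n\ge200f$, then Algorithm 4, then Converge.

## 5 Conclusion

For large models, tolerating Byzantine nodes and asynchrony costs only a constant factor in bandwidth over all-reduce. This holds at optimal resilience and order-optimal accuracy.

**Limitations.** Our constants are large, and we report no experiments. The maps of Lemma 2 come from a probabilistic construction, and we do not give an explicit one. The lower bound concerns deterministic averaging agreement, and does not bound randomized protocols or the total cost of learning. We leave open whether the additive $n^2$ per node at $n=3f+1$ can be reduced to $n$.

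# Supplementary Material

## A Building Blocks

### Preliminary lemma

**Lemma 5.** *The spread is a translation-invariant seminorm, and $\varphi\operatorname{sd}(x)\le\omega(x)$. If a family $u$, in any dimension, satisfies $\|u_j-\nu\|\le\kappa\|x_j-\bar x\|+\rho$ for some $\nu$, some $\kappa,\rho\ge0$ and all $j\in H$, then*
$$\omega(u)\le2\kappa\,\omega(x)+\varphi\rho.$$

*Proof.* The first claim follows from the definition. Fix a decomposition of $x$, and put $R=\max_j\|x'_j\|$ and $\beta=\operatorname{rms}(x'')$. Since $\varphi\le\psi$, we have $\varphi\operatorname{sd}(x)\le\varphi(R+\beta)\le\varphi R+\psi\beta$.

With $\beta_j=\|x''_j-\overline{x''}\|$, we also have
$$\|x_j-\bar x\|\le2R+\beta_j,\qquad\frac1h\sum_{j\in H}\beta_j^2\le\beta^2.\tag{2}$$
So $u_j-\nu$ is a sum of two parallel vectors, of norms at most $2\kappa R+\rho$ and $\kappa\beta_j$. Taking the infimum over decompositions proves both inequalities. ∎

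### A.1 Proof of Lemma 1

First let $\xi'=0$. Fix a decomposition of $u$, with $R,\beta,\beta_j$ as in (2), and put
$$\rho=2R+\beta\sqrt{2n/(n-3f)}.$$
By Markov's inequality, fewer than $(n-3f)/2$ honest vectors are farther than $\rho$ from $\bar u$. Since $|Q\cap H|\ge n-2f$, more than $(n-f)/2$ received vectors are within $\rho$ of $\bar u$. The selected ball therefore has radius at most $2\rho$, and it contains one of these vectors. Its center is within $3\rho$ of $\bar u$.

Let $J$ be the set of $n-2f$ averaged indices. Then $|H\setminus J|\le2f$ and $|J\setminus H|\le|(Q\cap H)\setminus J|$. Match each $j\in J\setminus H$ to a distinct $j'\in(Q\cap H)\setminus J$. The vector $w_j$ is no farther from the center than $u_{j'}$, so
$$\|w_j-\bar u\|\le\|u_{j'}-\bar u\|+6\rho.$$
Using $\sum_{j\in H}(u_j-\bar u)=0$, and then (2) with Cauchy–Schwarz, we get
$$(n-2f)\|\mathrm{Filter}(w)-\bar u\|\le2\sum_{j\in H\setminus J}\|u_j-\bar u\|+6f\rho\le8fR+2\sqrt{2fn}\,\beta+6f\rho.$$
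Since $n-2f>n/3$, the error is at most
$$60\varphi R+\big(6\sqrt{2\varphi}+18\sqrt{2\varphi}\,\psi\big)\beta\le60(\varphi R+\psi\beta).$$

For $\xi'>0$, apply this to the family that equals $w_j$ on $Q\cap H$ and $u_j$ on the rest of $H$. Its spread is at most $\omega(u)+\xi'/3$, and its mean is within $\xi'$ of $\bar u$. ∎

### A.2 Proof of Lemma 2

We use the Gaussian singular value bounds [28, Theorem II.13]. If $X$ is a standard Gaussian $k_1\times k_2$ matrix and $t>0$, then each of the inequalities
$$\max_{\|z\|=1}\|Xz\|\le\sqrt{k_1}+\sqrt{k_2}+t,\qquad\min_{\|z\|=1}\|Xz\|\ge\sqrt{k_1}-\sqrt{k_2}-t$$
fails with probability at most $e^{-t^2/2}$.

Set $m_0=\lceil225/\alpha^2\rceil$, $\tau=1/(16m_0)$ and $q=\lfloor\tau p\rfloor$. Draw matrices $A_k,A'_k\in\mathbb R^{m_0\times p}$ with independent $\mathcal N(0,1/m_0)$ entries. Define
$$M_k=[A_k\ \ A'_k]\otimes I_{\lceil d/p\rceil}.$$
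Tensoring with an identity preserves singular value bounds.

*Property (i).* Apply the Gaussian bounds with $t=3\sqrt p$ to the stack of $[A_k\ A'_k]$ over $k\in S$. For all unit vectors $z$, they give
$$\Big|\,\|Mz\|_S-\sqrt{|S|/p}\,\Big|\le\frac5{\sqrt{m_0}}\le\frac\alpha3.$$
This implies (i). The failure probability over all $S$ is at most $2^{p+1}e^{-9p/2}<1/10$.

*Property (ii).* Suppose $q\ge1$. For $|S|=q$, let $A'_S$ be the stack of the $A'_k$ with $k\in S$. The Gaussian lower bound with $t=\sqrt p/4$ gives
$$\|(A'_S)^\top w\|\ge\frac{\sqrt p}{2\sqrt{m_0}}\|w\|\quad\text{for all }w,\tag{3}$$
except with probability $e^{-p/32}$. There are at most $(e/\tau)^{\tau p}\le e^{p/64}$ such sets, and $p\ge1/\tau$. So (3) holds for all of them, except with probability below $1/10$. Fix matrices that satisfy both (i) and (3).

Let $A$ and $A'$ be the full stacks, tensored with the identity. By (i), both have operator norm at most $2\sqrt p$. Let $P$ be the orthogonal projection onto the range of $A'$. Since $\|A'^\top w\|\le2\sqrt p\,\|Pw\|$, inequality (3) gives $\|Pw\|\ge\sqrt\tau\|w\|$ whenever $w$ is supported on $q$ blocks. For such $w$,
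$$\|(I-P)w\|\le(1-\tau/2)\|w\|.\tag{4}$$
If $q=0$, then (4) is trivial.

Pad $v$ with zeros and set $u^0=Av$. Given $u^t$, write $u^t=w^t+r^t$, where $w^t$ keeps the $q$ largest blocks. Set $u^{t+1}=(I-P)w^t$. By (4),
$$\|u^t\|\le(1-\tau/2)^t\,2\sqrt p\,\|v\|.$$
Every block of $r^t$ has norm at most $\|u^t\|/\sqrt{q+1}\le\|u^t\|/\sqrt{\tau p}$. Stop at $t_0=O_\alpha(\log(2p))$, when $\|u^{t_0}\|\le\|v\|$. Since $u^t=r^t+Pw^t+u^{t+1}$,
$$Av-\sum_{t<t_0}Pw^t=\sum_{t<t_0}r^t+u^{t_0}.$$
Every block on the right has norm at most $(4\tau^{-3/2}+1)\|v\|$. Solve $A'v'=-\sum_{t<t_0}Pw^t$, and set $\operatorname{lift}(v)=(v,v')$. ∎

We record three consequences of the lemma:
$$\Big\|\frac1p\sum_{k\in S}M_k^\top u_k\Big\|\le\sqrt{\frac{|S|}p+\alpha}\,\|u\|_S,\tag{5}$$
$$\frac1p\sum_k\operatorname{sd}(M_kx)^2\le2\operatorname{sd}(x)^2,\qquad\|\operatorname{lift}(v)\|\le2\Lambda\|v\|.\tag{6}$$

### A.3 Proof of Lemma 3

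The bound on $\|z^*-z^\circ\|$ follows from (5). Consider one step from $z$ to $z^+$. Put
$$\gamma=\|z-z^\circ\|,\qquad r_k=w_k-M_kz,\qquad s_k=M_k(z^\circ-z)+e_k\quad(k\in G).$$
Then $\|s\|_G\le2\gamma+E$. The set $S$ has the smallest residuals, and $|Q\cap G|\ge|S|$. Hence
$$\|r\|_S\le\|r\|_{Q\cap G}\le2\gamma+E+E'.$$
Since $r_k=s_k+e'_k$ on $S\cap G$, we have the identity
$$z^+-z^*=\Big(I-\frac1p\sum_{k\in G}M_k^\top M_k\Big)(z-z^\circ)+\frac1p\Big(\sum_{S\setminus G}M_k^\top r_k-\sum_{G\setminus S}M_k^\top s_k+\sum_{S\cap G}M_k^\top e'_k\Big).$$
Here $|S\setminus G|\le\alpha p$ and $|G\setminus S|\le2\alpha p$. By property (i) and (5),
$$\begin{aligned}\|z^+-z^*\|&\le2\alpha\gamma+\sqrt{2\alpha}\,(2\gamma+E+E')+\sqrt{3\alpha}\,(2\gamma+E)+\sqrt{1+\alpha}\,E'\\&\le7\sqrt\alpha\,\gamma+4\sqrt\alpha\,E+2E'\\&\le7\sqrt\alpha\,\|z-z^*\|+18\sqrt\alpha\,E+2E'.\end{aligned}$$
Since $7\sqrt\alpha\le1/2$, the final distance to $z^*$ is at most
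$$7\sqrt\alpha\,n^{-2}\big(\|z_0-z^\circ\|+2E\big)+36\sqrt\alpha\,E+4E'.$$
This implies the lemma. ∎

### A.4 Proof of Lemma 4

By induction and the properties of reliable broadcast, the values at every level are published. So no honest node waits forever.

Every level-$1$ value that becomes known is the Filter of $n-f$ published vectors. This includes the values of Byzantine nodes. By Lemma 1, all of them are within $60\,\omega(u)$ of $\bar u$. Later values are convex combinations of these, so they obey the same bound.

Two subsets of $[n]$ of size $n-f$ each have at most $f$ elements outside the other. Each averaging level therefore multiplies the diameter of all known values by at most $f/(n-f)<1/2$. The final diameter is at most $120\cdot2^{-(N+7)}\omega(u)\le2^{-N}\omega(u)$. ∎

## B The Protocols

### B.1 Proof of Proposition 1

Consider a pass on inputs $z$. Since $p\ge200f$, we have $f\le a$. Every waiting condition is met by honest messages alone. By Lemma 1, an honest holder $k$ sends all nodes a vector $M_k\bar z+e_k$ with
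$$\|e_k\|\le60\,\omega(M_kz)+22\xi.$$
Apply Lemma 3 with $G$ the honest holders, $z^\circ=\bar z$ and $e'=0$. We have $\|z_i-\bar z\|\le\sqrt n\operatorname{sd}(z)$ and $\varphi\ge1/n$. So the distance from any honest output to $\pi\bar z$ is
$$\lesssim\Big(\frac1p\sum_k\omega(M_kz)^2\Big)^{1/2}+\varphi\operatorname{sd}(z)+\xi.\tag{7}$$

*First pass.* Using $\omega\le\psi\operatorname{sd}$ and (6), we get $\|\tilde x_j-\bar x\|\le\rho$ for all $j\in H$, where $\rho\lesssim\psi\operatorname{sd}(x)+\xi$. Since $n\ge200f$, we have $\psi^2\le2\varphi\le1$. Lemma 5 then gives
$$\varphi\rho\le\psi\rho\lesssim\varphi\operatorname{sd}(x)+\xi\le\omega(x)+\xi.\tag{8}$$

*Second pass.* Here $\pi z_j=x_j$, so $\pi\bar z=\bar x$. For every $k$, property (ii) gives
$$\|M_k\operatorname{lift}(x_j-\tilde x_j)\|\le\Lambda\|x_j-\bar x\|+\Lambda\rho.$$
By Lemma 5,
$$\omega(M_kz)\le\psi\operatorname{sd}(M_k\tilde x)+2\Lambda\omega(x)+\Lambda\varphi\rho.$$
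We have $\operatorname{sd}(\tilde x)\le\rho$. By (6) and (8), the first term of (7) is therefore $\lesssim\omega(x)+\xi$. Also $\operatorname{sd}(z)\le\rho+2\Lambda(\operatorname{sd}(x)+\rho)$, so the second term obeys the same bound.

*Cost.* A pass sends $O(np)$ messages of $m=O(1+d/p)$ words each. The total is $O(n(p+d))=O(n(d+f))$. Each node sends $O(nm)$ words. This is $O(d+n)$, because $p=n$ or $p\ge d$. ∎

### B.2 Proof of Proposition 2

*Committees.* For every $\lambda>0$ there is a constant $n'\ge4$ with the following property. For every $n$, some $n'$-regular multigraph on $[n]$ has a normalized adjacency matrix $W$ with
$$\|W-\mathbf1\mathbf1^\top/n\|_{\rm op}\le\lambda.$$
A power of a constant-degree expander suffices [29]. Committee $k$ consists of the neighbors of $k$, with multiplicity.

If $\chi$ is the indicator of the Byzantine nodes, then $\|W\chi-\varphi\mathbf1\|^2\le\lambda^2n$. Also $1/3-\varphi\ge\varepsilon/(9+3\varepsilon)$. Take $\lambda=\sqrt\alpha\,\varepsilon/(9+3\varepsilon)$. Then at most $a$ committees have $n'/3$ or more Byzantine seats. Let $G$ be the remaining committees.

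For each $k\in G$, fix $n'-f'$ honest seats, and regard them as the honest set of that committee. By Lemma 4 they all output. Hence every honest node obtains $n-a$ blocks.

*Errors.* Let $\rho_k=60\psi\operatorname{sd}(M_kx)+22\xi$. For $k\in G$, Lemma 1 puts the values published by the fixed seats within $\rho_k$ of $M_k\bar x$. Their spread, with parameters $(n',f')$, is at most $\rho_k/3$. By Lemma 4, their outputs are within $21\rho_k$ of $M_k\bar x$ and have diameter at most $2^{-N_0}\rho_k$.

Write the mean of these outputs as $M_k\bar x+e_k$. It does not depend on the receiver. By Lemma 1, a receiver's block is $w_k=M_k\bar x+e_k+e'_k$, where
$$\|e_k\|\le21\rho_k,\qquad\|e'_k\|\le20\cdot2^{-N_0}\rho_k+21\xi.$$
By (6),
$$E\lesssim\psi\operatorname{sd}(x)+\xi,\qquad E'\lesssim2^{-N_0}\psi\operatorname{sd}(x)+\xi.$$
The implied constants do not depend on $\alpha$, $n'$ or $N_0$.

Apply Lemma 3 with $z^\circ=\bar x$, and set $y^*=\pi z^*$. Then $\|y^*-\bar x\|\le2E$ and
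$$\|y_i-y^*\|\lesssim\big(\sqrt\alpha\,(1+\psi)+2^{-N_0}\psi\big)\operatorname{sd}(x)+\xi.$$
Since $\psi\le\varepsilon^{-1/2}$, we can choose $\alpha$ and $N_0$, depending only on $\varepsilon$, so that the resulting coefficient of $\operatorname{sd}(x)$ is at most $1/2$. This choice then determines $n'$.

*Cost.* A node sends $O(n'n)$ blocks to and from committees. Within a committee, a seat sends $O_\varepsilon(1)$ messages of $O_\varepsilon(m)$ words. This holds however many seats are corrupted, since a participant in Bracha's broadcast sends at most three messages to each peer. As $m=O_\varepsilon(1+d/n)$, the cost is $O_\varepsilon(d+n)$. There are $O_\varepsilon(1)$ rounds. ∎

### B.3 Proof of Proposition 3

*Lists.* The selected clusters are disjoint and have at least $n/6$ members each. So there are at most six.

Fix an honest node $k$, and put $\rho_k=\sqrt6\operatorname{sd}(M_kx)+\xi$. By Markov's inequality, fewer than $n/6$ rounded honest blocks are farther than $\rho_k$ from $M_k\bar x$. Node $k$ receives more than $n/3$ honest blocks. Hence at least $\lceil n/6\rceil$ received blocks are within $\rho_k$ of $M_k\bar x$.

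Take one of them. Its cluster radius is at most $2\rho_k$. Either it is selected, or its cluster meets that of an earlier selected block. In the latter case the two blocks are within $4\rho_k$ of each other. In both cases, list $k$ has an entry within $5\rho_k$ of $M_k\bar x$.

*Descriptions.* An honest node $i$ receives at least $n-2f$ honest lists. For each of these,
$$\|w_k-M_kx_i\|\le\|M_k(x_i-\bar x)\|+5\rho_k.$$
The choice of $S$, property (i) and (6) give
$$\|w-Mx_i\|_S\lesssim\|x_i-\bar x\|+\operatorname{sd}(x)+\xi.$$
Since $|S|>n/3$, property (i) gives $\|Mv\|_S\ge\|v\|/2$ for all $v$. The least-squares solution $z$ is therefore unique. On $S$, the vector $M(z-x_i)$ is an orthogonal projection of $w-Mx_i$. Consequently,
$$\|u_i-x_i\|\le\|z-x_i\|\le2\|w-Mx_i\|_S.$$

Each $u_j$, honest or not, is a fixed function of reliably broadcast strings. The lists named by an honest node have been delivered to it, so they eventually reach everyone. Thus the vectors are published.

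*Cost.* Step 1 costs $O(nm)=O(d+n)$ words per node. By Fact 1, the $n$ list broadcasts cost $O(n(m+n))$ words per node. The $n$ descriptions have $O(n)$ bits each and cost $O(n^2)$ words per node. ∎

### B.4 Proof of Theorem 1

*(a)* If $n\ge200f$, let $\hat x$ be the output of Algorithm 2. Otherwise let $\hat x=x$. By Proposition 1 in the first case, and Lemma 5 in the second, each of
$$\|\bar{\hat x}-\bar x\|,\qquad\operatorname{sd}(\hat x),\qquad\omega(\hat x)$$
is $\lesssim\omega(x)+\xi$.

Run Algorithm 4 on $\hat x$. By Proposition 3 and Lemma 5, the published family satisfies
$$\|\bar u-\bar x\|\lesssim\omega(x)+\xi,\qquad\omega(u)\lesssim\omega(x)+\xi.$$
Now run $\mathrm{Converge}_{N+O(1)}$. Lemma 4 gives (1), with $O(\xi)$ in place of $\xi$. This last stage makes $O(Nn)$ broadcasts of $n$ bits each. By Fact 1, they cost $O(Nn^2)$ words per node.

*(b)* Let $c_0=\max\{200,2c_1\}$. Write $x^t$ for the honest family after $t$ repetitions of the algorithm chosen below.

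If $n\ge c_0f$, repeat Algorithm 2. Proposition 1 gives
$$\omega(x^{t+1})\le\varphi c_1\big(\omega(x^t)+\xi\big)\le\tfrac12\big(\omega(x^t)+\xi\big),$$
so $\omega(x^t)\le2^{-t}\omega(x)+\xi$.

If $n<c_0f$, repeat Algorithm 3. Proposition 2 and Lemma 5 give
$$\operatorname{sd}(x^t)\le2^{-t}c_0\,\omega(x)+2c_\varepsilon\xi.$$

In both cases, every vector of $x^{t+1}$ is within $O_\varepsilon(2^{-t}\omega(x)+\xi)$ of the mean of $x^t$. Summing these bounds over $N+O_\varepsilon(1)$ repetitions gives the first inequality of (1), and the last bound gives the second. The additive term is $O_\varepsilon(N\xi)$. The costs follow from Propositions 1 and 2, since $n=O(f)$ in the second case.

*Precision.* Run the protocols with rounding tolerance $\xi/(c'N)$ for a large enough constant $c'$. This gives (1) as stated. By the bounds above and $\|M_k\|_{\rm op}\le\sqrt{2p}$, every computed vector that the analysis requires to be sent has norm $O(\sqrt nB)$. Its coordinates therefore fit in words. Relayed vectors already have the required format. Seats outside the fixed honest sets of Section B.2 may truncate on overflow, since the analysis does not use their outputs. ∎

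## C The Lower Bound

### C.1 Proof of Theorem 2

Let $X=\{0,\dots,2^\ell-1\}^d$. For each $v\in X$, fix a fault-free execution $\mathcal E_v$ in which all inputs equal $v$, and cut it when the last node outputs. The input diameter is zero, so all nodes output $v$.

*Messages.* Suppose that, before it outputs in $\mathcal E_v$, node $i$ hears from at most $f$ other nodes. Extend these to a set $F$ of $f$ nodes with $i\notin F$. Choose $v'\ne v$. Take an execution $\mathcal E'$ in which $i$ is silent and all other nodes follow the protocol with input $v'$. Since $f\ge1$, these nodes all output $v'$.

Now let $F$ be Byzantine. Give node $i$ input $v$, and the other honest nodes input $v'$. The nodes of $F$ behave toward $i$ as in $\mathcal E_v$, and toward the others as in $\mathcal E'$. Delay all messages between $i$ and the other honest nodes until everyone has output. Then $i$ outputs $v$ and the others output $v'$. The diameter has not decreased, a contradiction.

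So every $\mathcal E_v$ contains at least $n(f+1)$ messages.

*Bits.* Let $\operatorname{tr}_i(v)$ be the sequence of sends and receives of node $i$ in $\mathcal E_v$, including contents and peers. Suppose $\operatorname{tr}_i(v)=\operatorname{tr}_i(v')$ for some $v\ne v'$. In $\mathcal E_{v'}$, change the input of node $i$ to $v$. By determinism, it sends the same messages, so the result is a prefix of a valid execution. In it, node $i$ outputs $v$ and the others output $v'$. This is again a contradiction.

Hence $\operatorname{tr}_i$ is injective. A transcript has an injective binary encoding whose length is at most a constant times its charged bits. There are fewer than $2^{d\ell-1}$ strings of length below $d\ell-1$. So, on average over $v$, node $i$ sends or receives $\Omega(d\ell)$ bits. Summing over $i$ counts each message at most twice. Thus some $\mathcal E_v$ uses $\Omega(nd\ell)$ bits. ∎

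### C.2 Proof of Corollary 1

Apply Theorem 1 with $B=2^\ell\sqrt d$ and $\xi=2^{-N}/(5n)$. If an output is within $\xi$ of an integer vector, replace it by that vector.

If $\Delta(x)=0$, every output equals the common input. Otherwise $\Delta(x)\ge1$, and
$$\Delta(y)\le2^{-N}\Delta(x)/3+3\xi\le2^{-N}\Delta(x),\qquad\|\bar y-\bar x\|\le c\varphi\Delta(x)+2\xi\le(c+1)\varphi\Delta(x).$$
This proves the upper bounds. Theorem 2 gives $\Omega(n(d+f))$ words. ∎

## D Collaborative Learning

**Proof of Theorem 3.** Let $\eta=1/L$. Assume for now that $B$ bounds all honest inputs to Avg. We choose $B$ at the end. For a random vector or scalar $Z$, write $[Z]=(\mathbb E\|Z\|^2)^{1/2}$. Define
$$\nu_{t,j}=g_{t,j}-\nabla\mathcal L_j(\theta_{t,j}),\qquad U=\Gamma+\psi\sigma/\sqrt b+L\xi.$$

*Noise.* Each $\nu_{t,j}$ has mean zero given the history before it is sampled, and $[\nu_{t,j}]\le\sigma/\sqrt b$. The adversary may make one node's model depend on another node's current sample, so the noises need not be independent. They are nevertheless orthogonal. To see this, split $\mathbb E\langle\nu_{t,j},\nu_{t,k}\rangle$ according to which node samples first, and condition on the history before the later sample. Since $\psi^2\ge1/h$, we obtain
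$$[\operatorname{rms}(\nu_t)]\le\frac\sigma{\sqrt b},\qquad[\bar\nu_t]\le\frac\sigma{\sqrt{bh}}\le U.$$

*Drift.* Let $D_t=\Delta(\theta_t)$, $x_{t,j}=\theta_{t,j}-\eta g_{t,j}$ and $W_t=\omega(x_t)$. By smoothness, $x_{t,j}$ is within $2D_t$ of $\bar\theta_t-\eta\nabla\mathcal L_j(\bar\theta_t)-\eta\nu_{t,j}$. Lemma 5 and (1) give
$$W_t\le\tfrac23D_t+\eta\Gamma+\eta\psi\operatorname{rms}(\nu_t),\qquad D_{t+1}\le\tfrac12W_t+\xi.$$
Since $D_1=0$, induction yields $[D_t]\le3\eta U$ and $[W_t]\le3\eta U$.

*Descent.* We follow the effective gradient of the mean model, as in [1]. Its error is
$$e_t=\frac{\bar\theta_t-\bar\theta_{t+1}}\eta-\nabla\bar{\mathcal L}(\bar\theta_t).$$
By smoothness and (1),
$$\|e_t\|\le LD_t+\|\bar\nu_t\|+(cW_t+\xi)/\eta,$$
so $[e_t]=O(U)$. Smoothness with $\eta=1/L$ also gives
$$\bar{\mathcal L}(\bar\theta_{t+1})\le\bar{\mathcal L}(\bar\theta_t)-\frac\eta2\|\nabla\bar{\mathcal L}(\bar\theta_t)\|^2+\frac\eta2\|e_t\|^2.\tag{9}$$
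Summing over $t$ and using the independence of $t^*$, we get
$$\mathbb E\|\nabla\bar{\mathcal L}(\bar\theta_{t^*})\|^2\le\frac{2L\mathcal L_{\max}}T+O(U^2).$$

*Output.* By (1), each final output is within $cD_{t^*}+\xi$ of $\bar\theta_{t^*}$, and so is their mean. The expected squared gradient norm at each of these points is therefore at most
$$\frac{4L\mathcal L_{\max}}T+O\Big(\Gamma^2+\frac{\psi^2\sigma^2}b+L^2\xi^2\Big).$$
Choose $T$ and $b$ as in the theorem with large enough constants, and let $\xi$ be a small constant times $\delta/L$. This gives the gradient bound, and it ensures $U\le K+\delta$. Moreover,
$$[\Delta(\hat\theta)]\le3\cdot2^{-N}\eta U+\xi\le\delta/L$$
for a suitable $N=O(\log(2+K/\delta))$. The word counts follow from Theorem 1.

*Word size.* Translate so that $\theta_1=0$. Put
$$U'=K+(1+\psi)\sigma_{\max}+L\xi,\qquad V=\sqrt{L\mathcal L_{\max}}+\sqrt T\,U'.$$
Suppose the inputs to the first $t-1$ calls have norm at most $B$. Since the noise is bounded, the drift and error estimates above hold surely with $U'$ in place of $U$. That is, $D_s=O(\eta U')$ for $s\le t$, and $\|e_s\|=O(U')$ for $s<t$.

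A nonnegative $L$-smooth function satisfies $\|\nabla\bar{\mathcal L}\|^2\le2L\bar{\mathcal L}$. With (9), this gives $\|\nabla\bar{\mathcal L}(\bar\theta_s)\|=O(V)$ for $s\le t$. Hence the models $\theta_{t,j}$ and the inputs $x_{t,j}$ have norm $O(\eta TV)$, with a constant independent of $B$.

By induction, some $B=O(\eta TV)$ is valid for all calls, including the last. The ratio $B/\xi$ is bounded by a polynomial in $n$, $T$ and $(K+\sigma_{\max})/\delta$. This gives the stated word size. ∎
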